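\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\id}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Cooperation between Market Makers\\ Who Observe Only Their Own Inventory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Market-making algorithms condition their quotes on their own inventory. We ask whether this state alone lets independent Boltzmann Q-learners sustain wide spreads. In our market, the best quotes share an order equally, demand is log-concave, positions are bounded, and inventories are cleared at the end of each day. We study the low-temperature limits in which all agents use the same deterministic two-sided quoting rule. With two agents, every such limit that treats long and short positions alike has vanishing profit as the tick size tends to zero. With three or more agents, large aggregate inventory capacity and a sufficiently long day, there are limits whose profit does not vanish. With many agents and fine ticks, every spread below the median reservation spread of investors can be sustained, and asymptotically no such limit earns more than the best of these spreads. This sharp bound is at least 94\% of the monopoly profit. The learners converge to our rules, up to residual exploration, with positive probability from zero $Q$-values. With any initial preference for the rule, the probability tends to one as the temperature falls. The rules contain no punishment, and the many-agent rules are far from Nash equilibria.
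\\[2ex]
\noindent\textbf{Keywords:} Market making, inventory, algorithmic collusion, independent reinforcement learning.
\\[2ex]
\noindent\textbf{JEL Classification:} C73, D83, G14, L40.
\end{abstract}

\section{Introduction}
When \cite{CS94} reported that Nasdaq dealers avoided odd-eighth quotes, one objection to a collusive reading was that there were too many dealers \citep{Grossman97}. The objection rests on a classical argument. A cartel must detect and punish price cuts, and this becomes harder as it grows \citep{Stigler64}. The argument suggests two safeguards against the algorithmic collusion found by \cite{Calvano20}. A regulator can bring in more competitors, or it can keep the algorithms from observing their rivals.

\cite{Han22} examines both in a dealer market where the best quotes share each order. His theory concerns independent Q-learners without any state, as in a dark pool. He proves convergence when the temperature is high enough. He also finds that wide quotes keep positive probability at the fixed point as the number of agents $N$ grows, unless the temperature falls faster than $1/N$. These wide quotes are due to randomization. He points to two-sided quoting and inventory as the features that set dealers apart from other sellers, and leaves convergence with states open.

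Even in a dark pool, a dealer knows its own inventory. This is the basic state variable of market making \citep{AS08,GLF13}, and a regulator could hardly forbid its use. The simulations of \cite{CX24} show that learners with inventory-dependent quotes can reach supra-competitive spreads. This paper asks whether such outcomes survive unlimited learning, how profitable they can be, and how they depend on $N$.

We give each Q-learner its own inventory as its only state, in a variant of Han's market with log-concave demand, a position limit and daily clearing of inventories. A \emph{long-run rule} is a deterministic two-sided quoting rule to which all agents can converge as exploration becomes rare. Our results are as follows.
\begin{enumerate}
\item A long-run rule must be optimal for an agent who believes that the rivals' inventories always equal its own. Strict optimality is sufficient. The convergence is at a fixed positive temperature, so every action is tried infinitely often (Theorem \ref{Thm:Conv}).
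\item Two agents compete. If the discount factor is at least $1/2$ and the position limit is at least two orders, then every long-run rule that treats long and short positions alike has vanishing profit as the tick size tends to zero (Theorem \ref{Thm:Two}).
\item Three agents can cooperate. For every $N\ge3$, profits can stay bounded away from zero as the tick size tends to zero, provided that aggregate inventory capacity is large and the day is long relative to it (Theorem \ref{Thm:Three}).
\item With many agents and fine ticks, under the same proviso, every spread that retains more than half of the investors can be sustained. Asymptotically, no long-run rule earns more than the best of these spreads. This profit is at least $(e\ln 2)/2>94\%$ of the monopoly profit (Theorem \ref{Thm:Median}).
\end{enumerate}
Table \ref{tab:example} illustrates the effect on the ten-spread grid of \citet[Section 4.3]{Han22}.

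\begin{table}[h]
\centering
\begin{tabular}{c c c c c}
\hline
Agents & Central spread & Threshold $h$ & Slope $g$ & Share of monopoly profit\\
\hline
$N\ge16$ & 0.3 & 2 & 0.270 & 53\%\\
$N\ge28$ & 0.4 & 3 & 0.382 & 67\%\\
$N\ge73$ & 0.5 & 7 & 0.496 & 81\%\\
\hline
\end{tabular}
\caption{Long-run rules given by Lemma \ref{Lem:Flat} with $j=k$, for spreads $\{0.1,\dots,1.0\}$ and arrival probability $e^{-x/0.9}$ at spread $x$. Profits are limits for large capacity and long days. The lowest spread earns 27\%.}\label{tab:example}
\end{table}

The mechanism is simple. Agents who share every order hold equal inventories. In an agent's experience, a long position therefore comes with rivals who are also long and who quote the lowest ask. An agent who undercuts receives a whole order, which is $N$ times its usual share. Its $Q$-values predict a long spell of low profits, although the rivals' inventories and quotes have not changed. The prediction is never corrected, because the same inventory is reached much more often through shared orders than through experiments.

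Existing theory of algorithmic collusion with states relies mainly on signals of the rivals' play. \cite{Possnig23} and \cite{AG24} prove local convergence to collusive equilibria. \cite{LXZ26} and \cite{WW26} obtain selection results with public memory, where price cuts can be punished. Our convergence result is local as well, but the many-agent limits are not equilibria (Proposition \ref{Prop:NotNash}). Without states, \cite{XZ26} show that the competitive outcome is stochastically stable for two $\varepsilon$-greedy learners, while \cite{BM22} obtain cooperation from coupled $Q$-values. \cite{CW24} and \cite{DGJ25} describe other learning biases that raise profits without punishment.

The general idea that learning can stop at beliefs which are correct only on the path of play is due to \cite{FL93}; see \cite{FP12} for private states. \cite{SJJ94} identified the averaged fixed points of Q-learning under partial observation. \cite{Dastidar95} showed that convex costs deter undercutting when tied sellers share demand. Our agents behave as if they faced such a cost, but the cost is created by their own quotes. To our knowledge, this role of inventory, the difference between two and three agents, and the median bound are new.

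Section \ref{Sec:Market} introduces the market and Section \ref{Sec:Q} the learning algorithm. Section \ref{Sec:Few} treats two and three agents, and Section \ref{Sec:Many} treats many. Section \ref{Sec:Dis} discusses the scope of the results. All proofs are in the Appendix.

\section{Dealer market}\label{Sec:Market}
There are $N\ge2$ market makers, also called agents. Spreads are measured from the mid-price and lie in $\cK=\{K_1,\dots,K_M\}$, where $K_k=k\tau$ and $\tau>0$ is the tick size. In each period, every agent chooses an ask spread and a bid spread in $\cK\cup\{\infty\}$, where $\infty$ means no quote.

One investor arrives per period and is a buyer or a seller with equal probability. If the best spread on the relevant side is $x$, the investor submits a unit order with probability $p(x)$. Thus $p(x)$ is the probability that the investor's reservation spread exceeds $x$. We assume throughout that
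\[
p:[0,\infty)\to(0,1]\ \text{ is continuous, strictly decreasing and log-concave, with } p(0)=1,
\]
and we set $p(\infty)=0$ and $p_k=p(K_k)$. The exponential demand of \cite{AS08} is an example. The revenue $R(x):=xp(x)$ increases strictly up to a unique monopoly spread $x^\circ$. Write $R^\circ:=R(x^\circ)$. The median reservation spread $m$ is defined by $p(m)=1/2$.

The inventory $y_i$ of agent $i$ must stay in $[-H,H]$, where $H\ge1$ is an integer. An order is offered in equal shares to the agents with the best quote. Each takes as much of its share as the limit permits, and the remainder is lost. Trades at the bid raise the inventory and trades at the ask lower it. The reward $r_i$ is the spread times the quantity traded.

After each period, the trading day ends with probability $\delta:=1-\gamma\in(0,1)$, independently of everything else. Inventories are then cleared at the mid-price. Every day starts with zero inventories and lasts $1/\delta$ periods on average.

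The grid and the equal split follow \cite{Han22}. The differences are that only one investor arrives per period, the arrival depends on the best quote, quoting is optional, and the position limit and daily clearing replace his inventory penalty. In particular, holding inventory has no direct cost.

\section{Independent Q-learning}\label{Sec:Q}
Let $L:=NH$ be the aggregate capacity. The state $n_i\in\{-L,\dots,L\}$ of agent $i$ is the integer nearest to $Ny_i$, with ties rounded toward zero. So inventory is measured in units of an equal share of one order. An agent posts no bid in state $L$ and no ask in state $-L$.

Agent $i$ keeps a table $q_i(n,c)$ indexed by its state $n$ and its action $c=(\text{ask},\text{bid})$. Independently of the others, it chooses $c$ with probability proportional to $e^{q_i(n,c)/\lambda}$, where $\lambda>0$ is a fixed temperature. After each period of day $d$ it updates the entry it used:
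\begin{equation}\label{Eq:Update}
q_i(n,c)\leftarrow(1-\alpha_d)\,q_i(n,c)+\alpha_d\Big[r_i+\gamma\max_{c'}q_i(n',c')\Big].
\end{equation}
Here $n'$ is its state after the trade and before any clearing. The learning rates are deterministic and satisfy $0<\alpha_d<1$, $\sum\alpha_d=\infty$ and $\sum\alpha_d^2<\infty$. Initial entries lie in $[0,B]$ with $B:=K_M/\delta$, and \eqref{Eq:Update} preserves this interval. Write $Q=(q_1,\dots,q_N)$.

A \emph{rule} $\sigma(n)=(a(n),b(n))$ specifies an ask $a(n)\in\cK$ for each $n>-L$ and a bid $b(n)\in\cK$ for each $n<L$. It is \emph{balanced} if $a(n)=b(-n)$ for all $n$.

\begin{definition}
A rule $\sigma$ is a long-run rule if, for every $\varepsilon>0$, there are a temperature, learning rates and initial tables such that the following event has positive probability: $Q$ converges, and in the limit each agent plays $\sigma(n)$ with probability at least $1-\varepsilon$ in each state $n$.
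\end{definition}

If all agents follow $\sigma$, their inventories are equal. Let $U(n)$ be their expected joint profit until the end of the day when each holds $n/N$. The long-run joint profit per period is $\Pi(\sigma):=\delta U(0)$. Put
\[
W(n):=\gamma U(n),\qquad D(n):=W(n)-W(n+1),
\]
and define the surpluses of the two quotes by
\[
S^a(n):=p(a(n))\,[a(n)+D(n-1)],\qquad S^b(n):=p(b(n))\,[b(n)-D(n)],
\]
with $S^a(-L)=S^b(L)=0$. Conditioning on the first period gives
\begin{equation}\label{Eq:Bellman}
2\delta U(n)=S^a(n)+S^b(n).
\end{equation}
Note also that $0\le\delta U(n)\le R^\circ$.

The \emph{mirror problem} of $\sigma$ is the Markov decision problem of one agent who, whenever its own inventory is $n/N$, faces $N-1$ rivals quoting $\sigma(n)$. The action values of $\sigma$ in this problem are
\[
q^\sigma(n,(a,b))=\frac1N\Big[W(n)+\tfrac12s^a(n,a)+\tfrac12s^b(n,b)\Big],
\]
where, with $\ell=\min\{N,L-n\}$,
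\begin{equation}\label{Eq:Dev}
s^b(n,x)=\begin{cases}
p(x)\,[\ell x+W(n+\ell)-W(n)], & x<b(n),\\
S^b(n), & x=b(n),\\
0, & x>b(n).
\end{cases}
\end{equation}
The function $s^a$ is defined in the same way, with $\ell=\min\{N,L+n\}$ and $W(n-\ell)$. We call $\ell$ the \emph{room} of the quote. Undercutting moves the state by $\ell$ steps, while matching moves it by one.

\begin{definition}
A rule is a mirror equilibrium if $s^b(n,x)\le S^b(n)$ for all $n<L$ and $x\in\cK\cup\{\infty\}$ other than $b(n)$, and likewise on the ask side. It is strict if all these inequalities are strict.
\end{definition}

Equivalently, $\sigma$ is optimal in its own mirror problem. This differs from a Nash equilibrium, because in the real market an undercut does not move the rivals' inventories.

\begin{theorem}\label{Thm:Conv}
\begin{enumerate}
\item Every long-run rule is a mirror equilibrium.
\item Let $\sigma$ be a strict mirror equilibrium. For every sufficiently small $\lambda$ there is a profile $Q^\lambda$, with $Q^\lambda\to(q^\sigma,\dots,q^\sigma)$ as $\lambda\to0$, such that the following holds for any admissible learning rates. Start from $q_i(n,c)=\theta\id_{\{c=\sigma(n)\}}$ with a fixed $\theta\in[0,B]$. Then $\p(Q\to Q^\lambda)>0$. If $\theta>0$, then $\p(Q\to Q^\lambda)\to1$ as $\lambda\to0$. In particular, $\sigma$ is a long-run rule.
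\end{enumerate}
\end{theorem}

Time tends to infinity before $\lambda$ tends to zero. An initial preference can make any rule persist for a long time at a low temperature. Theorem \ref{Thm:Conv} identifies the rules that persist after all $Q$-values, including those of the undercutting quotes, have converged.

\section{Motivating example: Two and three agents}\label{Sec:Few}
\subsection{Two agents}
With two agents, a whole order is only twice the usual share. The perceived cost of undercutting is then too small to support a wide spread.

\begin{theorem}\label{Thm:Two}
There is a constant $C$, depending only on $p$, with the following property. If $N=2$, $H\ge2$ and $\gamma\ge1/2$, then every balanced mirror equilibrium, and hence every balanced long-run rule, satisfies
\[
\Pi(\sigma)\,\big[1-p(\Pi(\sigma))\big]\le C\tau .
\]
In particular, $\Pi(\sigma)\to0$ as $\tau\to0$, uniformly in $M$, $H$ and $\gamma$.
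\end{theorem}

\subsection{Skewing rules}
Fix integers $h\ge1$ and $2\le j\le M$, and spreads $b(-h),\dots,b(h-1)$. For $L>h$, the associated \emph{skewing rule} is the balanced rule with
\[
b(n)=K_j\quad(h\le n<L),\qquad b(n)=K_1\quad(n<-h).
\]
An agent who is long beyond the threshold quotes the lowest ask and a wide bid. \citet[Section 4.2]{Han22} imposes a skew of this kind as a risk control. Here it must be optimal according to the learned $Q$-values.

We consider markets in which, for a small $\eta>0$,
\begin{equation}\label{Eq:Patient}
1/\eta\le L\le\eta/\delta .
\end{equation}
That is, the capacity is large and the day is long relative to it. The limit of \eqref{Eq:Bellman} as $\eta\to0$ is the linear system
\begin{equation}\label{Eq:Limit}
\begin{aligned}
2\rho&=p_1(K_1+g)+p_j(K_j-g),\\
2\rho&=p(a(n))[a(n)+\bar D(n-1)]+p(b(n))[b(n)-\bar D(n)],\qquad 0\le n\le h,
\end{aligned}
\end{equation}
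where $\bar D(h)=g$ and $\bar D(-n-1)=-\bar D(n)$. The unknown $\rho$ is the profit, and $g$ is the perceived unit cost of inventory beyond the threshold. Put $\pi:=p_j/p_1<1$.

\begin{lemma}\label{Lem:Skew}
Fix the grid and the parameters of a skewing rule. System \eqref{Eq:Limit} has a unique solution. As $\eta\to0$, uniformly over $N,H,\gamma$ satisfying \eqref{Eq:Patient}, we have $\Pi(\sigma)\to\rho$, $D(n)\to\bar D(n)$ for $-h\le n<h$, and
\begin{equation}\label{Eq:Tail}
D(n)=g+\pi^{L-n}(K_j-g)+o(1)\quad\text{uniformly in } h\le n<L.
\end{equation}
If $K_{j-1}<g<K_j$ and $\eta$ is small, then in the states $n\ge h$ and $n<-h$ the prescribed bids have surplus bounded away from zero, and all other bids have nonpositive surplus.
\end{lemma}

\subsection{Three agents}
One more agent overturns Theorem \ref{Thm:Two}.

\begin{theorem}\label{Thm:Three}
Fix $x_0\in(0,x^\circ)$ with $p(x_0)\ge0.95$, and fix $\varepsilon>0$. For every sufficiently small $\tau$ and every $M$ with $K_M\ge x_0$, there is $\eta>0$ with the following property. Whenever $N\ge3$ and \eqref{Eq:Patient} holds, there is a balanced strict mirror equilibrium with $\Pi(\sigma)\ge x_0/2-\varepsilon$.
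\end{theorem}

\section{Large number of agents}\label{Sec:Many}
Let $\sigma_{k,j,h}$ be the skewing rule with $b(n)=K_k$ for $-h\le n<h$. It quotes $K_k$ on both sides when $|n|<h$. For this rule, \eqref{Eq:Limit} reduces to
\begin{equation}\label{Eq:Flat}
2\rho=p_1(K_1+g)+p_j(K_j-g),\qquad (2h+1)\rho=2hR(K_k)+p_j(K_j-g).
\end{equation}

\begin{lemma}\label{Lem:Flat}
Let $2\le k\le j\le M$, and suppose that the solution of \eqref{Eq:Flat} satisfies $K_{j-1}<g<K_j$. There is $\eta>0$ such that $\sigma_{k,j,h}$ is a strict mirror equilibrium whenever \eqref{Eq:Patient} holds and
\begin{equation}\label{Eq:Enough}
(N-2h)\,g>NK_{k-1}.
\end{equation}
\end{lemma}

Condition \eqref{Eq:Enough} is a \emph{lower} bound on the number of agents. The main theorem determines how much a large number can achieve. Define
\[
R^*:=\max_{0\le x\le m}R(x).
\]

\begin{theorem}\label{Thm:Median}
Let $\varepsilon>0$.
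\begin{enumerate}
\item Let $0<x<m$. For every sufficiently small $\tau$ and every $M$ with $K_M\ge2m$, there are $N_0$ and $\eta>0$ with the following property. Whenever $N\ge N_0$ and \eqref{Eq:Patient} holds, some $\sigma_{k,j,h}$ is a strict mirror equilibrium with profit at least $R(x)-\varepsilon$. Under this rule, both quotes equal $\tau\lfloor x/\tau\rfloor$ in a fraction at least $1-\varepsilon$ of the periods.
\item There are $\tau_1>0$ and $N_1$, depending only on $p$ and $\varepsilon$, such that for $\tau\le\tau_1$, $N\ge N_1$, $\gamma\ge1/2$ and all $M$ and $H$, every mirror equilibrium, balanced or not, has $\Pi(\sigma)\le R^*+\varepsilon$.
\item $R^*\ge\frac{e\ln2}{2}R^\circ>0.94\,R^\circ$. The first inequality is an equality for exponential demand.
\end{enumerate}
\end{theorem}

By Theorem \ref{Thm:Conv}, parts 1 and 2 also hold for long-run rules. Hence, on grids with $K_M\ge2m$, the supremum of $\Pi(\sigma)$ over $H$, $\gamma\ge1/2$ and all long-run rules tends to $R^*$ as $N\to\infty$ and then $\tau\to0$. It equals the monopoly profit exactly when a monopolist would serve at least half of the investors.

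A heuristic calculation explains the median. Suppose that the agents quote $x$ and each earns about $R(x)/N$ per period. Undercutting gains about $x$. The agent expects to unwind the resulting position at the lowest spread, $1/N$ at a time. A suitable investor arrives in every second period, so this takes about $2N$ periods and costs $2R(x)=2xp(x)$. The cost exceeds the gain exactly when $p(x)>1/2$. The factor two arises because an agent who unwinds on one side forgoes its profit on both.

The temperature can be polynomial in $N$. For the rules of Lemma \ref{Lem:Flat}, the prescribed action leads by at least a constant times $1/N$ in $q^\sigma$. If $H$ is fixed and $1/\delta$ is polynomial in $N$, the conditions \eqref{Eq:Small} for convergence with positive probability therefore hold for $\lambda=N^{-u}$ with $u>2$ and $N$ large. At such temperatures, the stateless limit in \citet[Theorem 5.2]{Han22} is the lowest spread.

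Finally, these rules are far from being Nash equilibria.

\begin{proposition}\label{Prop:NotNash}
Let $3\le k\le j$ and $N>2h+3$. If $N-1$ agents follow $\sigma_{k,j,h}$, then the remaining agent earns at least $(1-\pi)R(K_{k-1})/2$ per period in the long run by quoting $K_{k-1}$ whenever its limit permits.
\end{proposition}

By following the rule, the agent earns at most $R^\circ/N$. The learners thus forgo a constant strategy that would multiply their profit by a factor of order $N$.

\section{Discussions and future works}\label{Sec:Dis}
Hiding the rivals' quotes and adding competitors do not rule out wide spreads, even when both measures are used together. Within the class of limits studied here, additional competitors are what makes wide spreads possible. An audit of the learned rule would find an ordinary inventory skew and no reaction to price cuts.

The results have three limitations. First, they identify attractors and do not say which one is likely from zero $Q$-values. The rule that always quotes $\tau$ is also a strict mirror equilibrium: the numbers of trades from adjacent states can be coupled to differ by at most one, so $|D(n)|\le\gamma\tau<\tau$. Second, the upper bounds cover common deterministic two-sided rules. They do not cover asymmetric or mixed limits, or paths that do not converge. Third, the mechanism needs synchronized inventories, which here come from the equal split and daily clearing. This suggests studying the allocation rule as a regulatory tool. It would be useful to know how much of the effect remains under time priority or with private client flow.

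\appendix
\section{Proofs of results}
\subsection{Proof of Theorem \ref{Thm:Conv}}
\begin{proof}
Tables carry the supremum norm. A policy profile $\chi$ gives a distribution on actions for each agent and state, and $\|\chi-\chi'\|$ is the largest total variation distance between corresponding distributions. Let $\cL(Q)$ be the Boltzmann profile of $Q$.

\emph{Step 1: the averaged operator.} Consider one day, with periods $t=0,1,\dots$, during which $\chi$ is held fixed. Let $\nu_{i,n}(\chi)$ be the expected number of periods that agent $i$ spends in state $n$. When it is positive, define
\[
\cH(\chi,Q)_{i,n,c}:=\frac1{\nu_{i,n}(\chi)}\,\E\sum_t\id_{\{n_i(t)=n\}}\psi_t .
\]
Here $\psi_t\in[0,B]$ is the expected value of the bracket in \eqref{Eq:Update} if agent $i$ used $c$ in period $t$, given its inventory and the rivals' quotes in that period. The map $\cH(\chi,\cdot)$ is a $\gamma$-contraction. Under $\sigma$ all inventories are equal, so $\cH(\sigma,\cdot)$ acts on each table as the Bellman operator of the mirror problem. Moreover,
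\[
\nu_0:=\min_{i,n}\nu_{i,n}(\sigma)\ge(\gamma p_M/2)^L>0 .
\]

Two days run under $\chi$ and $\chi'$ can be coupled to have the same length and to agree through period $t$, except with conditional probability at most $N(t+1)\|\chi-\chi'\|$. Period $t$ is reached with probability $\gamma^t$. Hence $\nu_{i,n}$ is Lipschitz in $\chi$ with constant $N/\delta^2$, and the numerator above is Lipschitz with constant $BN/\delta^2$. If $\chi$ and $\chi'$ are within $\delta^2\nu_0/(2N)$ of $\sigma$, it follows that
\begin{equation}\label{Eq:Lip}
\|\cH(\chi,Q)-\cH(\chi',Q)\|\le\Lambda\|\chi-\chi'\|,\qquad\Lambda:=\frac{4BN}{\delta^2\nu_0}.
\end{equation}
Write $\cH[Q]:=\cH(\cL(Q),Q)$. Let $w(Q)_{i,n,c}$ be the expected number of times that agent $i$ uses $(n,c)$ in a day run under $\cL(Q)$. Both maps are continuous, and $0<w\le1/\delta$. By compactness, $w$ is bounded away from zero for fixed $\lambda$.

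\emph{Step 2: the daily recursion.} Let $Q_d$ be the profile at the start of day $d$, and $\cF_d$ the history until then. Define $\xi_d$ by
\begin{equation}\label{Eq:SA}
Q_{d+1}=Q_d+\alpha_d\,w(Q_d)\big(\cH[Q_d]-Q_d\big)+\xi_d,
\end{equation}
with coordinatewise products. We claim that
\begin{equation}\label{Eq:Noise}
\E[\|\xi_d\|^2\mid\cF_d]\le C\alpha_d^2,\qquad\|\E[\xi_d\mid\cF_d]\|\le C\alpha_d^2 .
\end{equation}
In $t$ periods the tables move by at most $\alpha_dBt$, which gives the first bound. For the second, note that the drift term in \eqref{Eq:SA} is exactly the expected sum of the increments in a day whose policies and increments are computed from the frozen profile $Q_d$. In period $t$, the actual policy differs from the frozen one by at most $C_1\alpha_dt$, because $\cL$ is Lipschitz. So the two days can be coupled to agree through period $t$ except with probability $NC_1\alpha_d(t+1)^2$. When they agree, their increments in period $t$ differ by at most $2\alpha_d^2Bt$. Otherwise they differ by at most $2\alpha_dB$. Summing with weights $\gamma^t$ proves \eqref{Eq:Noise}. The constant $C$ depends on $\lambda$ only through $C_1$.

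By \eqref{Eq:Noise} and martingale convergence, $\sum_d\xi_d$ converges almost surely. The squared maximal movements within days have summable expectations, so it suffices to study convergence of $Q_d$.

\emph{Step 3: proof of part 1.} Let $\sigma$ be a long-run rule and let $\varepsilon<1/2$ be small. Choose a path on which $\sum\xi_d$ converges and $Q_d\to Q_\infty$ with $\|\cL(Q_\infty)-\sigma\|\le\varepsilon$. Since $\sum\alpha_d=\infty$ and $w>0$, \eqref{Eq:SA} forces $Q_\infty=\cH[Q_\infty]$. By \eqref{Eq:Lip}, each table in $Q_\infty$ is within $\Lambda\varepsilon/\delta$ of the optimal action values $q^*$ of the mirror problem. Each table is maximized at $\sigma(n)$ in every state, because $\varepsilon<1/2$. Letting $\varepsilon\to0$ shows that $\sigma$ is greedy for $q^*$. So $\sigma$ is optimal in its mirror problem.

\emph{Step 4: a local contraction.} Now let $\sigma$ be strict. Put $V(n):=q^\sigma(n,\sigma(n))=U(n)/N$, and let $\Delta>0$ be the minimum of $V(n)-q^\sigma(n,c)$ over $n$ and $c\ne\sigma(n)$. Let $\cR(r)$ be the box of profiles with entries in $[0,B]$ such that
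\[
|q_i(n,\sigma(n))-V(n)|\le r,\qquad q_i(n,c)\le V(n)-\Delta+r\quad(c\ne\sigma(n)).
\]
On $\cR(\Delta/3)$, the action $\sigma(n)$ leads by at least $\Delta/3$. There we have
\[
\|\cL(Q)-\sigma\|\le e_\lambda:=(M+1)^2e^{-\Delta/(3\lambda)},
\]
and differentiating the Boltzmann probabilities shows that $\cL$ has Lipschitz constant $2e_\lambda/\lambda$. Set $r=\Delta/4$ and $\beta=\gamma+\delta/2<1$. For all small $\lambda$,
\begin{equation}\label{Eq:Small}
e_\lambda\le\min\Big\{\frac{\delta^2\nu_0}{2N},\frac{\delta r}{2\Lambda}\Big\},\qquad\frac{2e_\lambda}{\lambda}\le\min\Big\{1,\frac{\delta}{2\Lambda}\Big\}.
\end{equation}
For $Q\in\cR(r)$, each table in $\cH(\sigma,Q)$ is within $\gamma r$ of $q^\sigma$. By \eqref{Eq:Lip} and \eqref{Eq:Small}, $\cH[\cdot]$ therefore maps $\cR(r)$ into $\cR(\beta r)$ and is a $\beta$-contraction on $\cR(r)$. Let $Q^\lambda$ be its fixed point. Its tables are within $\Lambda e_\lambda/\delta$ of $q^\sigma$.

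When $Q_d\in\cR(r)$, we may take $C_1=B\max\{1,12/\Delta\}$ in Step 2. Indeed, either $\alpha_dBt\le\Delta/12$ and the profile is still in $\cR(\Delta/3)$, or $C_1\alpha_dt\ge1$. Thus on $\cR(r)$ the constant in \eqref{Eq:Noise} does not depend on $\lambda$.

\emph{Step 5: convergence from $\cR(\beta r)$.} We separate the noise as in \cite{Tsitsiklis94}. Take $d_0$ such that $\alpha_d\le\delta$ for $d\ge d_0$, and suppose that $Q_{d_0}\in\cR(\beta r)$. Consider the partial sums of $(\xi_d)_{d\ge d_0}$, stopped at the first exit of $Q_d$ from $\cR(r)$. By \eqref{Eq:Noise} and Doob's inequality, they all have norm at most $(1-\beta)r/2$ with conditional probability at least
\begin{equation}\label{Eq:Lock}
1-C'\sum_{d\ge d_0}\alpha_d^2,
\end{equation}
where $C'$ is independent of $\lambda$ and $d_0$. Work on this event.

Put $u_d=\alpha_dw(Q_d)$, whose coordinates lie in $[0,1]$. Define $Z_{d_0}=0$ and $Z_{d+1}=(1-u_d)Z_d+\xi_d$. Each coordinate of $Z_d$ is a sum of past noise terms with monotone weights in $[0,1]$. Summation by parts gives $\|Z_d\|\le(1-\beta)r$ up to and including the exit time. The difference $X_d=Q_d-Z_d$ satisfies
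\[
X_{d+1}=(1-u_d)X_d+u_d\,\cH[Q_d].
\]
So $X_d$ stays in the box $\cR(\beta r)$ up to and including the exit time. Then $Q_d=X_d+Z_d\in\cR(r)$, and there is no exit.

Since $\sum\xi_d$ converges and $\sum u_d=\infty$ in each coordinate, the same summation by parts, started at later days, gives $Z_d\to0$. The recursion for $X_d$ now yields $\limsup\|Q_d-Q^\lambda\|\le\beta\limsup\|Q_d-Q^\lambda\|$. Hence $Q_d\to Q^\lambda$.

\emph{Step 6: reaching $\cR(\beta r)$.} Let $\p^\sigma$ be the law of the process in which all agents are forced to play $\sigma$ and still update by \eqref{Eq:Update}. It does not depend on $\lambda$. The unused entries remain zero and the used entries remain nonnegative, so the latter attain the maxima in \eqref{Eq:Update}. They satisfy \eqref{Eq:SA} and \eqref{Eq:Noise} with weights $\nu_{i,n}(\sigma)$ and with the policy evaluation operator of $\sigma$. This operator is a global $\gamma$-contraction with fixed point $V$. By the last paragraph of Step 5, the used entries converge to $V$ almost surely. As $0\le q^\sigma(n,c)\le V(n)-\Delta$ for $c\neq\sigma(n)$, we get $\p^\sigma(Q_{d_0}\in\cR(\beta r))\to1$ as $d_0\to\infty$.

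There are countably many histories of the first $d_0$ days under $\p^\sigma$. The true probability of each is its $\p^\sigma$-probability times a finite product of Boltzmann probabilities of prescribed actions. This product is positive. With \eqref{Eq:Lock} and $d_0$ large, we obtain $\p(Q\to Q^\lambda)>0$.

If $\theta>0$, the used entries stay strictly positive because $\alpha_d<1$. The product then tends to one as $\lambda\to0$. By Fatou's lemma,
\[
\liminf_{\lambda\to0}\p(Q\to Q^\lambda)\ge\p^\sigma\big(Q_{d_0}\in\cR(\beta r)\big)\Big(1-C'\sum_{d\ge d_0}\alpha_d^2\Big)
\]
for all large $d_0$. Let $d_0\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Two}}
We first record two facts about a mirror equilibrium with any $N$. Withdrawing a quote gives zero, so $S^a,S^b\ge0$. Next, consider a bid $x\ge2\tau$ in state $n$ with room $\ell\ge2$, and the deviation to $x-\tau$. Since $p(x-\tau)\ge p(x)$ and $S^b(n)\ge0$, \eqref{Eq:Dev} gives $\ell(x-\tau)+W(n+\ell)\le x+W(n+1)$. Hence
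\begin{equation}\label{Eq:OneTick}
W(n+1)-W(n+\ell)\ge(\ell-1)(x-2\tau).
\end{equation}
The reflected inequality holds for asks.

\begin{proof}[Proof of Theorem \ref{Thm:Two}]
Since $\Pi\le R^\circ$, we may assume $\tau\le m/8$. Write $u\lesssim v$ if $u\le v+C\tau$ for a constant $C$ depending only on $p$. Put $\rho_n=\delta U(n)$, so that $\rho_n-\rho_{n+1}=(\delta/\gamma)D(n)$ with $\delta/\gamma\le1$. For quotes with room two, the facts above give
\begin{equation}\label{Eq:TwoIneq}
D(n)\le b(n)\le D(n+1)^++2\tau,\qquad-D(n-1)\le a(n)\le D(n-2)^-+2\tau .
\end{equation}
As $L\ge4$, this covers the bids at $-1,\dots,2$ and the asks at $1,\dots,4$.

The rule is balanced, so $D(-1)=-D(0)$. The bid inequality at $-1$ then gives $D(0)\ge-2\tau$. The ask inequalities at $n=2,3,4$ give in turn $a(n)\le2n\tau$ and $D(n-1)\ge-2n\tau$. Consequently,
\begin{equation}\label{Eq:TwoBid}
0\le S^b(n)\lesssim D(n+1)-D(n),\qquad n=0,1,2.
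\end{equation}
The function $1/p$ is convex, so $1/p(x)\le1+x/m$ for $x\le m$. Also $0\le S^a\le2R^\circ$. Therefore $S^a(n)=D(n-1)+O(\tau)$ for $n=2,3,4$, and \eqref{Eq:Bellman} becomes
\begin{equation}\label{Eq:TwoAsk}
2\rho_n=D(n-1)+S^b(n)+O(\tau),\qquad n=2,3,4.
\end{equation}
By \eqref{Eq:TwoBid} and \eqref{Eq:TwoAsk}, $2\rho_2\lesssim D(1)+D(3)-D(2)\lesssim D(1)-D(2)+2\rho_4$. That is,
\[
[D(2)-D(1)]+\frac{2\delta}{\gamma}[D(2)+D(3)]\lesssim0 .
\]
Each of $D(2)-D(1)$, $D(2)$ and $D(3)$ is $\gtrsim0$. It follows that $S^b(1)\lesssim0$ and $(\delta/\gamma)D(2)\lesssim0$. Since $D(0)\lesssim D(2)$, we obtain $\rho_0\lesssim\rho_1$.

Equation \eqref{Eq:Bellman} at $n=1$ and \eqref{Eq:TwoIneq} now give $2\rho_0\lesssim a(1)+D(0)\lesssim2D(0)$. Moreover, $b(0)\lesssim D(1)\lesssim2\rho_2\lesssim2\rho_0$. By balance, $\rho_0=S^b(0)$, so
\[
\frac{\rho_0}{p(b(0))}=b(0)-D(0)\lesssim\rho_0 .
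\]
Finally, $b(0)\ge\rho_0+D(0)\gtrsim2\rho_0$. Thus either $\rho_0\lesssim0$ or $b(0)\ge\rho_0$. In both cases $\rho_0[1-p(\rho_0)]\lesssim0$.
\end{proof}

\subsection{Proof of Lemma \ref{Lem:Skew}}
\begin{proof}
For given $\rho$, solve \eqref{Eq:Limit} successively for $g,\bar D(h-1),\dots,\bar D(-1)$, ignoring the condition $\bar D(-1)=-\bar D(0)$. All of these are strictly increasing affine functions of $\rho$. The remaining condition therefore determines $\rho$ uniquely.

Put $\rho_n=\delta U(n)\in[0,R^\circ]$. With the convention $D(L)=K_j$, \eqref{Eq:Bellman} reads
\[
D(n-1)=\pi D(n)+\frac{2\rho_n-p_1K_1-p_jK_j}{p_1},\qquad h<n\le L.
\]
Since $\pi<1$, these values are bounded independently of $L$ and $\gamma$. Equation \eqref{Eq:Bellman} at $n=h,\dots,0$ and the symmetry $D(-n-1)=-D(n)$ extend the bound to all $n$. Hence $\max_n|\rho_n-\rho_0|=O(\delta L/\gamma)=O(\eta)$.

Solving the recursion gives \eqref{Eq:Tail} with $g$ evaluated at $\rho_0$. Since $L\to\infty$, each $D(n)$ with $-1\le n<h$ is within $o(1)$ of $\bar D(n)$ evaluated at $\rho_0$. The identity $D(-1)+D(0)=0$ forces $\rho_0\to\rho$, which proves the asymptotic statements. They are uniform because $U$ depends on $N$ and $H$ only through $L$.

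Suppose that $K_{j-1}<g<K_j$. For small $\eta$, all $D(n)$ with $h\le n<L$ lie in a fixed compact subinterval of $(K_{j-1},K_j)$. For these $n$, $S^b(n)$ is bounded away from zero, and a bid $x\le K_{j-1}$ has surplus $p(x)\sum_{i=n}^{n+\ell-1}[x-D(i)]<0$. For $n<-h$ we have $D(n)<0$, so $S^b(n)\ge p_1K_1$, and no lower bid exists.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Three}}
\begin{proof}
Take $h=1$, $j=\lfloor x_0/\tau\rfloor$, $b(0)=K_j$ and $b(-1)=K_k$, with $k$ to be chosen. For $g\in[K_{j-1},K_j]$, let $\rho(g)$ be given by the first line of \eqref{Eq:Limit}. The equation at $n=0$ gives $\bar D(0)=z(g):=K_j-\rho(g)/p_j$. The equation at $n=1$ is then $f_k(g)=0$, where
\[
f_k(g):=p_k[K_k+z(g)]-p_1(K_1+g).
\]
As $\tau\to0$, uniformly on this interval, $g\to x_0$, $\rho(g)\to x_0/2$, and
\[
z(g)\to x_0\Big(1-\frac1{2p(x_0)}\Big)\in(0.47x_0,\,0.5x_0).
\]
So $f_1(K_{j-1})<0$ for small $\tau$. Since $0.95\times1.07>1$, we have $f_k(K_{j-1})>0$ when $K_k$ is within one tick of $0.6x_0$. Let $k\ge2$ be the least index with $f_k(K_{j-1})>0$. Then $K_k\le0.6x_0+\tau$.

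We have $f_k-f_{k-1}\le p_k\tau$, so $f_k(K_{j-1})<p_1\tau$. The function $z$ is decreasing, so $f_k(K_j)\le f_k(K_{j-1})-p_1\tau<0$. Hence the solution of \eqref{Eq:Limit} has $K_{j-1}<g<K_j$. For small $\tau$ it also satisfies $K_k\le2g/3$ and $\rho>x_0/2-\varepsilon$.

By Lemma \ref{Lem:Skew} and balance, it remains to check the bids at $0$ and $-1$ for small $\eta$. Both have room $N$, and $D(i)\ge g-o(1)>K_{j-1}$ for $i\ge1$.

At $n=0$, the prescribed surplus tends to $p_j(K_j-z)=\rho>0$. A bid $x\le K_{j-1}$ has surplus at most $p(x)(x-z)+o(1)$. This is smaller, because $R(x)-zp(x)$ is strictly increasing on $[0,x^\circ]$.

At $n=-1$, the prescribed surplus tends to $p_k(K_k+z)=p_1(K_1+g)$. Since $W(-1)=W(1)$, a bid $x<K_k$ gives
\[
Nx+W(N-1)-W(-1)\le Nx-(N-2)(g-o(1))\le3x-g+o(1)\le g+o(1).
\]
The second inequality holds because $N\ge3$ and the middle expression decreases in $N$. The surplus of this bid is at most $p_1g+o(1)<p_1(K_1+g)$. All estimates are uniform in $N\ge3$.
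\end{proof}

\subsection{Proof of Lemma \ref{Lem:Flat}}
\begin{proof}
The equations in \eqref{Eq:Limit} with $n<h$ give $\bar D(n)=(2n+1)\omega$ for $-h\le n<h$, where $\omega=K_k-\rho/p_k$. The equation with $n=h$ then gives \eqref{Eq:Flat}. Put $v=p_j(K_j-g)\in(0,p_j\tau)$. By \eqref{Eq:Flat},
\[
2hp_k\omega=\rho-v=\tfrac12[p_1(K_1+g)-v]>0 .
\]
So $\omega>0$ and $2h\omega<\rho/p_k<K_k$. Thus, for small $\eta$, $S^b(n)$ is bounded away from zero for $-h\le n<h$.

For these $n$, we have $\sum_{i=n}^{h-1}\bar D(i)=(h^2-n^2)\omega\ge0$ and $n+\ell-h\ge N-2h>0$. A bid $x\le K_{k-1}$ therefore gives
\[
\ell x+W(n+\ell)-W(n)\le NK_{k-1}-(N-2h)(g-o(1))+o(1).
\]
For small $\eta$ the right side decreases in $N$, since $g>K_{k-1}$, and it is negative at the least $N$ satisfying \eqref{Eq:Enough}. Lemma \ref{Lem:Skew} covers the other bids, and balance covers the asks.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Median}}
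\begin{proof}[Proof of part 1]
Set $k=\lfloor x/\tau\rfloor$, $z=2R(K_k)/(p_1\tau)$ and $j=\lfloor z\rfloor-1$. As $\tau\to0$, we have $K_j\to2R(x)$, which lies in $(x,2m)$ because $p(x)>1/2$. So $2\le k\le j\le M$ for small $\tau$, and $\pi\to p(2R(x))<1$.

Eliminating $\rho$ from \eqref{Eq:Flat} gives
\[
\frac1{p_1\tau}\Big[p_1(K_1+g)+\frac{2h-1}{2h+1}\,p_j(K_j-g)\Big]=z_h:=\frac{2h}{2h+1}\,z .
\]
The left side increases in $g$. It is less than $j+\pi$ at $g=K_{j-1}$ and equals $j+1$ at $g=K_j$. So $K_{j-1}<g<K_j$ whenever $z_h\in[j+\pi,j+1)$. This interval lies in $(z-2,z)$, and its length is bounded away from zero.

Let $h_0=\lceil\tau^{-2/3}\rceil$. Then $z-z_{h_0}\to\infty$ as $\tau\to0$. For $h\ge h_0$, the sequence $z_h$ increases to $z$ in steps of size $O(\tau^{1/3})$. For small $\tau$, some $h\ge h_0$ therefore puts $z_h$ in the interval. Lemma \ref{Lem:Flat} applies for all large $N$. The limiting profit satisfies $\rho\ge\frac{2h}{2h+1}R(K_k)>R(x)-\varepsilon$ for small $\tau$.

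Let $\mu(n)=\mu(-n)$ be the long-run fraction of periods spent in state $n$. Within a day, each pair of adjacent states is crossed outward at least as often as inward. Hence $\mu(n+1)p(a(n+1))\le\mu(n)p(b(n))$ for $n\ge0$. It follows that $\mu(h)\le1/(2h+1)$ and $\mu(h+i)\le\pi^i\mu(h)$. The fraction of periods with $|n|\ge h$ is thus at most $2/[(2h+1)(1-\pi)]$, which tends to zero with $\tau$.
\end{proof}

\begin{proof}[Proof of part 2]
Suppose that a mirror equilibrium has $\rho:=\delta\max_nU(n)\ge R^*+\varepsilon$. We derive a contradiction for small $\tau$ and large $N$. We freely use the reflection $n\mapsto-n$, which exchanges bids and asks and maps mirror equilibria to mirror equilibria.

Since $\rho\le R^\circ$, we have $x^\circ>m$ and $R^*=m/2$. Let $\kappa\in(m,x^\circ]$ solve $R(\kappa)=\rho$. Then $\kappa\ge2\rho\ge m+2\varepsilon$, and
\begin{equation}\label{Eq:Gap}
\kappa-2\rho=\kappa[1-2p(\kappa)]\ge c_0:=m[1-2p(m+2\varepsilon)]>0 .
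\end{equation}
Call a quote \emph{wide} if it is at least $\kappa$. A quote that is not wide has revenue less than $\rho$. The function $\varphi(x):=2\rho/p(x)-x$ is convex, with $\varphi(0)=2\rho$ and $\varphi(\kappa)=\kappa$. Hence
\begin{equation}\label{Eq:Chord}
\varphi(x)\le2\rho+(\kappa-2\rho)\,x/\kappa\le\kappa,\qquad0\le x\le\kappa .
\end{equation}

By \eqref{Eq:Bellman} and $S^a,S^b\ge0$, every surplus is at most $2\rho$. Consider a quote $x$ in state $n$ with room $\ell$. Let $n_1$ and $n_\ell$ be the states one step and $\ell$ steps away in the direction of its trades. The surplus of $x$, and of a lower quote $x'\in\cK$, gives
\begin{align}
W(n_1)-W(n)&\le\varphi(x),\label{Eq:Step}\\
W(n)-W(n_\ell)&\ge\ell x'-2\kappa\qquad\text{if }x'<x\text{ and }x'\le\kappa .\label{Eq:Jump}
\end{align}
Here we used $2\rho/p(x')\le2\kappa$. If $\ell=1$, considering the quote $\tau$ gives $W(n_1)-W(n)\le\varphi(\tau)\le\kappa$, whatever $x$ is.

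\emph{Step 1: some wide quote has room at least two.} At a maximizer of $U$, one of the quotes, say $x$, has surplus at least $\rho$. This surplus is at most $R(x)$, so $x$ is wide. Suppose that its room is one. By reflection, it is the bid at $L-1$. Put $D=D(L-1)\ge0$, so that $x-\rho/p(x)\ge D$.

The ask at $L$ has room $N$, and we are done if it is wide. Otherwise \eqref{Eq:Bellman} gives $2\delta U(L)<\rho+D$. On the other hand, $\delta U(L)=\rho-\delta D/\gamma\ge\rho-D$. Thus $D>\rho/3>m/6$. Log-concavity gives
\begin{equation}\label{Eq:Exp}
p(x)\le2^{-x/m}\qquad\text{for }x\ge m.
\end{equation}
With $u=x/m$ and $\rho>m/2$, we obtain $u-2^{u-1}>1/6$. This is impossible, since the maximum of $u-2^{u-1}$ is less than $0.09$.

\emph{Step 2: truncation.} Let $w_*$ be the least value of $W$ among the states that have a wide quote with room at least two. Put $\widetilde W=\min\{W,w_*\}$. In a state with $W(n)<w_*$, each quote is either not wide or has room one. In both cases $W(n_1)-W(n)\le\kappa$. Therefore
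\begin{equation}\label{Eq:Trunc}
|\widetilde W(n+1)-\widetilde W(n)|\le\kappa\qquad\text{for all }n.
\end{equation}

\emph{Step 3: an almost wide quote with full room.} Let $C=2x^\circ/c_0$. We claim that some state with $W\le w_*+2\kappa$ has a quote of at least $\kappa-C\tau$ with room $N$. This is clear if the quote defining $w_*$ has room $N$. Otherwise, by reflection, it is a bid in a state $n$ with $2\le\ell=L-n<N$.

By \eqref{Eq:OneTick}, there is a largest $i\in\{n+2,\dots,L\}$ with $D(i-1)\ge\kappa-2\tau$. Its maximality gives $W(i)-W(L)\le\ell(\kappa-\tau)$. Applying \eqref{Eq:Jump} with $x'\in[\kappa-\tau,\kappa)$ gives $W(L)\le w_*-\ell(\kappa-\tau)+2\kappa$. So $W(i)\le w_*+2\kappa$. By \eqref{Eq:Step}, $\varphi(a(i))\ge\kappa-2\tau$. Then \eqref{Eq:Gap} and \eqref{Eq:Chord} imply $a(i)\ge\kappa-C\tau$. This ask has room $N$, because $i>L-N\ge0$. The claim follows.

\emph{Step 4: the contradiction.} By reflection, let the quote from Step 3 be a bid in state $n$, so that $n+N\le L$. Apply \eqref{Eq:Jump} with $x'\in[\kappa-(C+1)\tau,\kappa-C\tau)$. Since $\widetilde W(n)\ge W(n)-2\kappa$,
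\begin{equation}\label{Eq:Lower}
\widetilde W(n)-\widetilde W(n+N)\ge N[\kappa-(C+1)\tau]-4\kappa .
\end{equation}
Let $s$ be the largest index in $\{1,\dots,N\}$ with $a(n+s)>\tau$, and let $s=0$ if there is none. The asks at $n+s+1,\dots,n+N$ equal $\tau$. By \eqref{Eq:Step} and \eqref{Eq:Chord},
\[
\widetilde W(n+s)-\widetilde W(n+N)\le(N-s)(2\rho+\tau).
\]
By \eqref{Eq:Trunc}, $\widetilde W(n)-\widetilde W(n+s)\le s\kappa$. If $s\ge1$, we may also apply \eqref{Eq:Jump} to the ask at $n+s$ with $x'=\tau$. It gives $W(n')\le W(n+s)+2\kappa$ for $n'=\max\{n+s-N,-L\}$. Since $0\le n-n'\le N-s$, \eqref{Eq:Trunc} yields $\widetilde W(n)-\widetilde W(n+s)\le(N-s)\kappa+2\kappa$.

For $\tau\le c_0$ we have $2\rho+\tau\le\kappa$. Combining the three bounds,
\[
\widetilde W(n)-\widetilde W(n+N)\le\min\{s,N-s\}\kappa+(N-s)(2\rho+\tau)+2\kappa\le\frac N2(\kappa+2\rho+\tau)+2\kappa .
\]
With \eqref{Eq:Lower}, this gives $\kappa-2\rho\le(2C+3)\tau+12x^\circ/N$. That contradicts \eqref{Eq:Gap} for $\tau\le\tau_1$ and $N\ge N_1$, with thresholds depending only on $p$ and $\varepsilon$.
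\end{proof}

\begin{proof}[Proof of part 3]
If $x^\circ\le m$, then $R^*=R^\circ$. Otherwise $R^*=m/2$, and \eqref{Eq:Exp} gives $R^\circ\le\max_xx2^{-x/m}=m/(e\ln2)$. Equality holds for $p(x)=2^{-x/m}$.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:NotNash}}
\begin{proof}
The deviator never ties with the rivals. So its inventory is an integer, and each rival holds $u/(N-1)$ for a common integer $u$. Since $N>2h+3$, the rivals' state equals $u$ when $|u|\le h+1$, and it is monotone in $u$.

The excess $(|u|-h)^+$ starts each day at zero. In any period it rises by one with probability at most $p_j/2$. When it is positive, it falls by one with probability $p_1/2$, because the rivals then quote $K_1<K_{k-1}$ on the side that reduces it. Within a day it cannot fall more often than it rises. Hence the long-run fraction of periods with $|u|>h$ is at most $\pi$.

In all other periods the rivals quote at least $K_k$ on both sides, and the deviator can take a whole order on at least one side. Its expected reward in such a period is at least $R(K_{k-1})/2$.
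\end{proof}

\end{document}
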